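\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\wpriv}{w_{\mathrm{priv}}}

\title{The Sample Complexity of Smooth Risk Minimization in the
Non-interactive Local Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study risk minimization over $[0,1]^p$ under non-interactive $\epsilon$-Local Differential Privacy (LDP) when the loss has bounded partial derivatives. For infinitely smooth losses, \citet{WGSX} reach excess empirical risk $\alpha$ with about $4^{p(p+1)}\epsilon^{-2}\alpha^{-4}$ players. We show that $O(\kappa^p\,p\log(2p)\,\epsilon^{-2}\alpha^{-2})$ players, each sending one bit, suffice for both the empirical and the population risk. Here $\kappa\in(1.866,1.899)$ is the best constant in a one-dimensional Sobolev-type inequality. For sufficiently small $\alpha$ the bound is optimal up to a factor polynomial in $p$, so $\kappa$ is the exact base of the exponential. A lower bound of $\Omega(1.866^p\epsilon^{-2}\alpha^{-2})$ holds for every $\alpha$ below an absolute constant, and it holds for convex losses once $\alpha=O(p^{-3})$. We then turn to losses with $2h$ bounded derivatives. Uniformly in $h$ and $p$, their sample complexity is $(1+p/h)^{p/2}\epsilon^{-2}\alpha^{-\max\{2,\,p/(2h)\}}$, up to factors $2^{O(p)}$ and $\mathrm{polylog}(1/\alpha)$.
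\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Empirical Risk Minimization, Smooth Loss Functions, Sample Complexity, Lower Bounds

\section{Introduction}

Local differential privacy lets a server learn from people who do not trust it: each person randomizes her record before it leaves her device \citep{Warner,KLNRS}. The simplest protocols are non-interactive, meaning that everybody sends one message and no message depends on another. This restriction rules out gradient descent, and it can make optimization exponentially more expensive \citep{STU,DF}. We determine how much of this cost is removed when the loss function is smooth. We begin with the problem and the bounds known for it.

\paragraph{Problem setting.}
Let $\mathcal C\subseteq[0,1]^p$ be a nonempty closed set and $\ell:[0,1]^p\times\mathcal D\to[0,1]$ a public loss. Player $i\in[n]$ holds a record $x_i\in\mathcal D$. The empirical risk of $D=(x_1,\dots,x_n)$ is $L(w;D)=\frac1n\sum_i\ell(w;x_i)$. For records drawn i.i.d.\ from $\mathcal P$, the population risk is $L_{\mathcal P}(w)=\E_{x\sim\mathcal P}\,\ell(w;x)$. The server outputs $\wpriv\in\mathcal C$, and its two excess risks are
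\[
\Err_D=L(\wpriv;D)-\min_{w\in\mathcal C}L(w;D),\qquad
\Err_{\mathcal P}=L_{\mathcal P}(\wpriv)-\min_{w\in\mathcal C}L_{\mathcal P}(w).
\]
The loss is \emph{$(s,T)$-smooth} if, for each $x$, all partial derivatives of $\ell(\cdot;x)$ of total order at most $s$ are continuous and bounded by $T$. We allow $s=\infty$ and treat $T\geq1$ as a constant.

For convex Lipschitz losses, the protocol of \citet{STU} needs about $2^p\epsilon^{-2}\alpha^{-(p+1)}$ players to reach error $\alpha$. Wang, Gaboardi, Smith and Xu used iterated Bernstein polynomials to show that smoothness lowers the exponent of $1/\alpha$. They state the following bounds, intended for constant or low dimension. The constant $D_h$ comes from Bernstein approximation.

\begin{theorem}[{\citealp[Theorem 17, Corollary 20, Theorem 21]{WGSX}}]\label{thm:old}
For $(2h,T)$-smooth losses, a non-interactive $\epsilon$-LDP protocol achieves $\Err_D\le\alpha$ with constant probability using
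\[
n=\tilde O\big(D_h^{2p/h}\,p^{p/h}\,4^{(h+1)p}\,\epsilon^{-2}\alpha^{-(2+2p/h)}\big)
\]
players. For $(\infty,T)$-smooth losses, $h=p$ gives $n=\tilde O(4^{p(p+1)}D_p^2\,p\,\epsilon^{-2}\alpha^{-4})$. If such a loss is also convex and $1$-Lipschitz, $\Err_{\mathcal P}\le\alpha$ is achieved with $n=\tilde O(8^{p(p+1)}D_p^3\,p^{3/2}\epsilon^{-3}\alpha^{-12})$.
\end{theorem}

The exponent of $1/\alpha$ approaches $2$ only as $h\to\infty$, and then the factor $4^{(h+1)p}$ diverges. Any exponent independent of $p$ costs $2^{\Omega(p^2)}$. This leads to our question.

\begin{quote}\em
How many players does non-interactive LDP risk minimization really need, as a joint function of the smoothness, the dimension and the error?
\end{quote}

\paragraph{Our Contributions:}
\begin{enumerate}
\item For $(\infty,T)$-smooth losses we give a one-bit protocol with $n=O(\kappa^p\,p\log(2p)\,\epsilon^{-2}\alpha^{-2})$, where $1.866<\kappa<1.899$ (Corollary~\ref{cor:upper}). It controls both excess risks and does not use convexity. Each player applies randomized response to one random partial derivative of her loss at one random point.

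\item We prove that $\kappa$ is the exact base. For $\alpha\le(2p)^{-Cp}$, every protocol needs $\Omega(\kappa^p\epsilon^{-2}\alpha^{-2}/(p\log 2p))$ players. For all $\alpha$ below an absolute constant, $\Omega(1.866^p\epsilon^{-2}\alpha^{-2})$ players are needed. Both bounds hold even with sequential interaction. Without interaction, the second bound also holds for a convex loss when $\alpha\le cp^{-3}$ (Theorem~\ref{thm:lower}).

\item For $(2h,T)$-smooth losses we show that the sample complexity is
\[
(1+p/h)^{p/2}\,\epsilon^{-2}\,\alpha^{-\max\{2,\,p/(2h)\}}
\]
up to factors $C^p$ and $\log^3(2/\alpha)$, with $C$ independent of $h$ (Theorems~\ref{thm:finiteupper} and~\ref{thm:finitelower}). Thus, at a fixed small error, $2^{O(p)}\epsilon^{-2}$ players suffice if and only if $h=\Omega(p)$.
\end{enumerate}

Table~\ref{tab} places these results next to the earlier ones.

\section{Related Work}

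\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|}
\hline
Source & Number of players & Assumptions\\ \hline
\citet{STU} & $\tilde O(2^p\epsilon^{-2}\alpha^{-(p+1)})$ & convex, Lipschitz\\ \hline
\citet{WGSX} & $\tilde O(4^{p(p+1)}D_p^2\,p\,\epsilon^{-2}\alpha^{-4})$ & $(\infty,T)$-smooth\\
Corollary~\ref{cor:upper} & $O(\kappa^p\,p\log(2p)\,\epsilon^{-2}\alpha^{-2})$ & $(\infty,T)$-smooth\\
Theorem~\ref{thm:lower} & $\Omega(\kappa^p\epsilon^{-2}\alpha^{-2}/(p\log 2p))$ & $(\infty,T)$-smooth, $\alpha\le(2p)^{-Cp}$\\
Theorem~\ref{thm:lower} & $\Omega(1.866^p\epsilon^{-2}\alpha^{-2})$ & $(\infty,T)$-smooth, $\alpha\le c$\\ \hline
\citet{WGSX} & $\tilde O(D_h^{2p/h}p^{p/h}4^{(h+1)p}\epsilon^{-2}\alpha^{-(2+2p/h)})$ & $(2h,T)$-smooth, low dimension\\
Theorem~\ref{thm:finiteupper} & $\tilde O(C^p(1+p/h)^{p/2}\epsilon^{-2}\alpha^{-\max\{2,p/(2h)\}})$ & $(2h,T)$-smooth\\
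Theorem~\ref{thm:finitelower} & $\Omega(c^p(1+p/h)^{p/2}\epsilon^{-2}\alpha^{-\max\{2,p/(2h)\}})$ & $(2h,T)$-smooth, $\alpha\le c$\\ \hline
\end{tabular}}
\caption{Bounds for error $\alpha$ with constant success probability and $\epsilon\le1$. The constants $c,C$ are absolute. Lower bounds refer to the population risk; see Remark~\ref{rem:emp} for the empirical risk.}
\label{tab}
\end{table}

The closest work is \citet{WGSX}, whose protocol adapts the Bernstein mechanism of \citet{AR} to the local model. That paper also treats generalized linear losses, which we do not consider. With sequential interaction, convex Lipschitz losses need only polynomially many players \citep{DJW}. Without it, \citet{DF} proved a lower bound of $\min\{\exp(cp^{0.16}),\exp(c\alpha^{-0.19})\}$ for convex linear models with Lipschitz gradients. Their result does not assume bounds on higher derivatives. \citet{DHZ} give minimax rates for smooth queries in the central model, where smoothness refers to the record rather than the parameter.

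\citet{ENU} and \citet{ENP} characterized non-interactive query release and agnostic learning by an approximate factorization norm. Our protocols are factorization mechanisms in their sense. Our lower bounds use an information inequality of the kind found there and in \citet{DJW}. Those characterizations do not evaluate the norm for smooth losses, which is the main work here.

Several of our tools come from approximation theory and Banach space theory. \citet{NW} proved that noiseless uniform approximation of $(\infty,1)$-smooth functions is exponentially hard. \citet{Krieg} showed that uniform recovery of $(2h,1)$-smooth functions takes $(\Theta_h(1)\sqrt p\,\alpha^{-1/(2h)})^p$ function values. We use his grid recursion and, like him, a packing of bumps. A new bump is needed to make the constants independent of $h$. The definition of $\kappa$ and its dual form follow the domination theorem of \citet{Pietsch} for $2$-summing operators. Bounding tensor powers from above through a Hilbert space, and from below through random tensors, is the method of \citet{AM}.

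\section{Preliminaries}\label{sec:prelim}

Throughout, $\epsilon\in(0,1]$ and $\alpha,\beta\in(0,1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathcal T_m=\{0,\frac1m,\dots,1\}^p$ and $\osc(\psi)=\max\psi-\min\psi$. For $f$ on $[0,1]^p$ let
\[
\|f\|_{(s)}=\sup_{k\in\mathbb N_0^p,\ |k|\le s}\|\partial^kf\|_\infty .
\]
We take $T=1$. For $T\geq1$ the upper bounds hold with $\alpha/T$ in place of $\alpha$, and the lower bounds are unchanged.

\paragraph{Local protocols.}
A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(x)\in E]\le e^\epsilon\Pr[Q(x')\in E]$ for all records $x,x'$ and events $E$. Each player applies one such randomizer. In a \emph{non-interactive} protocol it may depend on public randomness. In a \emph{sequential} protocol it may also depend on earlier messages.

\begin{definition}
A protocol is \emph{$\alpha$-accurate} if, for every $\mathcal P$, it has $\Err_{\mathcal P}\le\alpha$ with probability at least $2/3$. Let $n_s(p,\alpha,\epsilon)$ be the least $n$ such that every $(s,1)$-smooth loss and every $\mathcal C$ admit an $\alpha$-accurate non-interactive $\epsilon$-LDP protocol with $n$ players.
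\end{definition}

All our lower bounds use $\mathcal C=[0,1]^p$ and a finite data universe.

\paragraph{One-bit estimation.}
Both upper bounds use Algorithm~\ref{alg:bit}, a standard combination of randomized response and a clipped mean. The messages do not depend on $g$ or $u$, so the server can reuse them for any number of estimates.

\begin{algorithm}[h]
\caption{One-Bit Estimation}\label{alg:bit}
\begin{algorithmic}[1]
\State \textbf{Input:} a distribution $\nu$ and linear functionals $\phi_\omega$ with $|\phi_\omega(\ell(\cdot;x))|\le1$ for all $\omega,x$. Put $\bar\epsilon=\tanh(\epsilon/2)$.
\For{each player $i\in[n]$}
\State Draw a public $\omega_i\sim\nu$. Send $z_i\in\{-1,1\}$ with mean $\bar\epsilon\,\phi_{\omega_i}(\ell(\cdot;x_i))$.
\EndFor
\State \textbf{Server:} given $g\in L_2(\nu)$ and $u>0$, put $\tau=\|g\|_{L_2(\nu)}\sqrt{n/u}/\bar\epsilon$. Clip each $Y_i=g(\omega_i)z_i/\bar\epsilon$ to $[-\tau,\tau]$ and return the average, denoted $\Est(g,u)$.
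\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bit}
Algorithm~\ref{alg:bit} is non-interactive and $\epsilon$-LDP. Let $m_g(x)=\E_{\omega\sim\nu}[g(\omega)\phi_\omega(\ell(\cdot;x))]$. For every dataset, with probability at least $1-2e^{-u}$,
\[
\Big|\Est(g,u)-\frac1n\sum_{i=1}^n m_g(x_i)\Big|\le9\,\|g\|_{L_2(\nu)}\sqrt{\frac{u}{n\epsilon^2}} .
\]
For records drawn i.i.d.\ from $\mathcal P$, the same holds with $\E_{\mathcal P}\,m_g$ in place of the average.
\end{lemma}

\paragraph{Classical facts.}
We use the following three results.
\begin{itemize}
\item \emph{Markov's inequality} \citep{DL}. A polynomial $f$ of degree at most $d$ satisfies $\|f'\|_\infty\le2d^2\|f\|_\infty$ on $[0,1]$.
\item \emph{Bernstein's inequality for entire functions} \citep{Boas}. If $f$ is entire of exponential type at most $d$ and bounded on $\R$, then $\sup_\R|f'|\le d\sup_\R|f|$.
\item \emph{The theorem of \citet{KW}}. For every $r$-dimensional space $E$ of real functions on a finite set, there is a distribution $\nu$ on that set with $\max f^2\le r\,\E_\nu f^2$ for all $f\in E$.
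\end{itemize}
Proofs not given in the text are in Appendix~\ref{app}.

\section{LDP-ERM with Infinitely Smooth Loss Functions}\label{sec:inf}

\subsection{Basic Idea}

Every partial derivative of a smooth loss lies in $[-1,1]$, so it can be privatized at the same cost as a function value. We therefore look for the best distribution over derivatives and points from which to sample. We do this in one dimension and then take the $p$-fold product.

\begin{definition}\label{def:kappa}
For $K\geq1$ let $\Omega_K=\{0,\dots,K\}\times[0,1]$. A finite Borel measure $\mu$ on $\Omega_K$ is \emph{dominating of order $K$} if
\[
\|f\|_\infty^2\le\int f^{(k)}(t)^2\,d\mu(k,t)\qquad\text{for all }f\in C^K[0,1].
\]
Let $\kappa$ be the infimum of the total mass $|\mu|$ over dominating measures of all orders.
\end{definition}

\begin{lemma}\label{lem:kappa}
We have $\kappa\geq\kappa_0:=1+\sqrt3/2>1.866$. There is an explicit dominating measure $\mu_*$ of order $2$ with $|\mu_*|=(\frac12+\sqrt{37/48})^2<1.8989$.
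\end{lemma}

\begin{proof}
Consider the two affine functions
\begin{equation}\label{eq:fpm}
f_\pm(t)=\tfrac1{\sqrt2}\Big(\tfrac{\sqrt3}2\pm\big(t-\tfrac12\big)\Big).
\end{equation}
They satisfy $f_+^{(k)}(t)^2+f_-^{(k)}(t)^2\le1$ for all $k$ and $t\in[0,1]$, and $\|f_\pm\|_\infty^2=\kappa_0/2$. Adding the defining inequality for $f_+$ and $f_-$ gives $|\mu|\geq\kappa_0$.

For the upper bound let $a=(f(0)+f(1))/2$ and $b=f(1)-f(0)$. Since $f(t)-a=\frac12(\int_0^tf'-\int_t^1f')$, we have $\|f\|_\infty\le|a|+\frac12\|f'\|_2$. For $r>0$, Cauchy--Schwarz gives
\[
\|f\|_\infty^2\le\big(r+\tfrac12\big)\big(a^2/r+\tfrac12\|f'\|_2^2\big).
\]
Moreover $a^2=(f(0)^2+f(1)^2)/2-b^2/4$, and
\[
\|f'\|_2^2-b^2=\iint_{s<t}(f'(t)-f'(s))^2\le\iint_{s<t}(t-s)\int_s^t(f'')^2=\frac12\int_0^1t(1-t)f''(t)^2\,dt .
\]
Combining these,
\[
\|f\|_\infty^2\le\Big(r+\frac12\Big)\Big[\frac{f(0)^2+f(1)^2}{2r}+\Big(\frac12-\frac1{4r}\Big)\int_0^1f'(t)^2dt+\frac1{8r}\int_0^1t(1-t)f''(t)^2dt\Big].
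\]
For $r\geq\frac12$ the right side defines a measure of mass $(r+\frac12)(\frac{37}{48r}+\frac12)$. Take $r=\sqrt{37/48}$.
\end{proof}

Fix a dominating measure $\mu$ of order $K$. Add to it $1/p$ times Lebesgue measure on $\{1\}\times[0,1]$, and divide by the total mass $M=|\mu|+1/p$ to get a distribution $\nu$. Identify $f\in C^K[0,1]$ with the function $(k,t)\mapsto f^{(k)}(t)$ in $L_2(\nu)$. Then, for $y,y'\in[0,1]$,
\[
f(y)^2\le M\|f\|_{L_2(\nu)}^2,\qquad (f(y)-f(y'))^2\le|y-y'|\int_0^1(f')^2\le Mp\,|y-y'|\,\|f\|^2_{L_2(\nu)} .
\]
The Riesz theorem, applied in the closure of $C^K[0,1]$ in $L_2(\nu)$, gives functions $g_y$ with
\begin{equation}\label{eq:riesz}
f(y)=\E_{(k,t)\sim\nu}\big[g_y(k,t)f^{(k)}(t)\big],\qquad\|g_y\|^2\le M,\qquad\|g_y-g_{y'}\|^2\le Mp\,|y-y'|.
\end{equation}
For $w\in[0,1]^p$ put $g_w(k,t)=\prod_{i=1}^pg_{w_i}(k_i,t_i)$. Let $w^{(j)}$ be $w$ rounded down, coordinate by coordinate, to the grid $\mathcal T_{2^jp^3}$, and put $g_{w^{(-1)}}=0$.

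\begin{algorithm}[h]
\caption{Local Random Derivative Mechanism}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} a dominating measure $\mu$ and parameters $\epsilon,\alpha,\beta$.
\State \textbf{Players:} run Algorithm~\ref{alg:bit} with $(k,t)\sim\nu^{\otimes p}$ and $\phi_{(k,t)}(f)=\partial^kf(t)$.
\State \textbf{Server:} put $J=\lceil\log_2(4/\alpha)\rceil$ and $u_j=\ln(2^{j+2}|\mathcal T_{2^jp^3}|/\beta)$. Define
\[
\tilde L(w)=\sum_{j=0}^J\Est\big(g_{w^{(j)}}-g_{w^{(j-1)}},\,u_j\big).
\]
\State Output $\wpriv\in\arg\min_{w\in\mathcal C}\tilde L(w)$. The function $\tilde L$ takes finitely many values.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\mu$ be dominating of order $K$ and let the loss be $(Kp,1)$-smooth. Algorithm~\ref{alg:main} is non-interactive and $\epsilon$-LDP, and each player sends one bit. If
\[
n\geq C\,|\mu|^p\,\frac{p\log(2p)+\log(1/\beta)}{\epsilon^2\alpha^2},
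\]
then $\Err_D\le\alpha$ with probability at least $1-\beta$ for every dataset $D$. The same holds for $\Err_{\mathcal P}$ for every distribution $\mathcal P$.
\end{theorem}

\begin{proof}
Privacy follows from Lemma~\ref{lem:bit}, since every sampled derivative has total order at most $Kp$. Let $L$ be either of the two risks. Applying \eqref{eq:riesz} to one coordinate after another gives
\[
\ell(w;x)=\E_{(k,t)\sim\nu^{\otimes p}}\big[g_w(k,t)\,\partial^k\ell(t;x)\big].
\]
Put $\Gamma=M^{p/2}$. Since $|\mu|\geq1$, we have $\Gamma^2\le e|\mu|^p$. By \eqref{eq:riesz}, $\|g_w\|\le\Gamma$. Changing one factor of $g_w$ at a time gives $\|g_w-g_{w'}\|\le\Gamma p^{3/2}\|w-w'\|_\infty^{1/2}$. Hence
\[
\|g_{w^{(j)}}-g_{w^{(j-1)}}\|\le2^{-j/2}\,\Gamma\qquad\text{for all }j\geq0 .
\]
The point $w^{(j)}$ determines $w^{(j-1)}$, so level $j$ involves at most $|\mathcal T_{2^jp^3}|$ estimates. By Lemma~\ref{lem:bit} and a union bound, with probability at least $1-\sum_{j\geq0}2^{-j-1}\beta=1-\beta$, every $w$ satisfies
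\[
|\tilde L(w)-L(w^{(J)})|\le\frac{9\Gamma}{\epsilon\sqrt n}\sum_{j\geq0}2^{-j/2}\sqrt{u_j}.
\]
We have $u_j\le C(j+1)(p\log(2p)+\log(1/\beta))$, so the right side is at most $\alpha/4$. Also $|L(w)-L(w^{(J)})|\le\|w-w^{(J)}\|_1\le\alpha/4$. Thus $\|\tilde L-L\|_\infty\le\alpha/2$, and a minimizer of $\tilde L$ has excess risk at most $\alpha$.
\end{proof}

Choosing first a measure with $|\mu|\le\kappa+1/p$, and then $\mu=\mu_*$, gives the following.

\begin{corollary}\label{cor:upper}
For $(\infty,1)$-smooth losses, either excess risk is at most $\alpha$ with probability $1-\beta$ using
\[
n=O\big(\kappa^p\,(p\log(2p)+\log(1/\beta))\,\epsilon^{-2}\alpha^{-2}\big)
\]
players. For $(2p,1)$-smooth losses, $n=O(1.899^p\,\epsilon^{-2}\alpha^{-2}\log(2/\beta))$ players suffice.
\end{corollary}

\subsection{Lower Bounds}

Our hard losses are random signed sums of fixed functions $\theta_v$. The data distribution favors one sign of one unknown summand. The server must learn this sign, but each message has to divide its information among all the summands. The next lemma turns this idea into a tool.

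\begin{lemma}\label{lem:reduction}
Let $2\le s\le\infty$ and $q\in(0,1]$. Let $(\theta_v)_{v\in V}$ be finitely many functions on $[0,1]^p$ with $\|\theta_v\|_{(s)}\le1$. Let the $\xi_v$ be independent, equal to $1$ and to $-1$ with probability $q/2$ each, and $0$ otherwise. Put
\[
F_\xi=\sum_{v}\xi_v\theta_v,\qquad W_\xi=\max\{1,\|F_\xi\|_{(s)}\},\qquad B=1+(\E W_\xi^2)^{1/2}.
\]
\begin{enumerate}
\item[(a)] Suppose $\osc(\theta_v)\geq a_v\geq6B\alpha$ for all $v$. Then, for some $(s,1)$-smooth loss, every $\alpha$-accurate sequential $\epsilon$-LDP protocol has
\[
n\geq c\,\frac{q\sum_va_v^2}{B^2\epsilon^2\alpha^2}.
\]
\item[(b)] Suppose the Hessian of every $F_\xi/W_\xi$ has operator norm at most $H$, where $H>0$. Suppose each $\theta_v$ changes by at least $a>0$ between two points at Euclidean distance at most $R$. Put
\[
m=\Big\lceil\frac{BHR^2}{2a}\Big\rceil,\qquad\Delta=\frac a{8Bm(1+pH)} .
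\]
If $\alpha\le\Delta/3$, then, for some convex $(s,1)$-smooth loss, every $\alpha$-accurate non-interactive $\epsilon$-LDP protocol has $n\geq c\,q|V|\Delta^2/(\epsilon^2\alpha^2)$.
\end{enumerate}
\end{lemma}

We apply it to products of univariate functions. The pair \eqref{eq:fpm} gives the base $\kappa_0$. Duality supplies a family that gives $\kappa$.

\begin{lemma}\label{lem:dual}
For every $p\geq1$ there are finitely many polynomials $f_i$ of degree less than $K=676p^2$ such that, on $[0,1]$,
\[
\sum_if_i^{(k)}(t)^2\le1\ \text{ for all }k\geq0\text{ and }t,\qquad
\sum_i\|f_i\|_\infty^2\geq\kappa\Big(1-\frac1{2p}\Big),\qquad
\|f_i\|_\infty\geq(2p)^{-C}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $1\le\rho<\kappa_0$. There is $c_\rho>0$ such that the following hold for all $p\geq1$. Each statement concerns $\alpha$-accurate $\epsilon$-LDP protocols for a suitable $(\infty,1)$-smooth loss.
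\begin{enumerate}
\item[(i)] If $\alpha\le c_\rho$, sequential protocols need $n\geq c_\rho\,\rho^p\epsilon^{-2}\alpha^{-2}$.
\item[(ii)] If $\alpha\le c_\rho p^{-3}$, non-interactive protocols need $n\geq c_\rho\,\rho^p\epsilon^{-2}\alpha^{-2}$ for a convex loss.
\item[(iii)] If $\alpha\le(2p)^{-Cp}$, sequential protocols need $n\geq c\,\kappa^p\epsilon^{-2}\alpha^{-2}/(p\log2p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $d=p-1$.

\emph{Parts (i) and (ii).} Take $V=\{+,-\}^d$, $q=(\rho/2)^d$ and
\[
\theta_v(w)=w_p\prod_{j=1}^d\sqrt{2/\kappa_0}\;f_{v_j}(w_j),
\]
with $f_\pm$ from \eqref{eq:fpm}. Each factor and its derivative are bounded by $1$, so $\|\theta_v\|_{(\infty)}\le1$. The function $\theta_v$ equals $1$ at a vertex of the cube, and $0$ at the adjacent vertex with $w_p=0$. Also $q|V|=\rho^d$.

We claim that $B$ is bounded in terms of $\rho$ alone. For every $k$ and $w$,
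\[
q\sum_v(\partial^k\theta_v(w))^2\le q\,(2/\kappa_0)^d=(\rho/\kappa_0)^d=:\gamma .
\]
For $|b|\le1$ we have $\E e^{\lambda b\xi_v}=1+q(\cosh(\lambda b)-1)\le\exp(qb^2(\cosh\lambda-1))$. With $\lambda=\ln(e/\gamma)$ this gives $\E\exp(\lambda\,\partial^kF_\xi(w))\le e^e$. The function $F_\xi$ is affine in each variable. Hence $\|F_\xi\|_{(\infty)}$ is the largest of $3^p$ numbers $|\partial^kF_\xi(w)|$, in which each variable is set to $0$, set to $1$, or differentiated. It follows that
\[
\Pr[\|F_\xi\|_{(\infty)}\geq t]\le2e^e\,3^pe^{-\lambda t}.
\]
Since $\lambda=1+d\ln(\kappa_0/\rho)\geq p\ln(\kappa_0/\rho)$, the claim follows by integrating this tail.

Part (i) is now Lemma~\ref{lem:reduction}(a) with $a_v=1$. For (ii), use Lemma~\ref{lem:reduction}(b) with $H=p$ and $a=R=1$. Then $\Delta\geq c_\rho p^{-3}$, and so $n\geq c_\rho\rho^pp^{-6}\epsilon^{-2}\alpha^{-2}$. Applying this with $(\rho+\kappa_0)/2$ in place of $\rho$ absorbs the factor $p^{-6}$.

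\emph{Part (iii).} Take $q=1$ and $\theta_v(w)=w_p\prod_{j=1}^df_{v_j}(w_j)$, where $v$ runs over all $d$-tuples of indices from Lemma~\ref{lem:dual}. Then $\sum_v(\partial^k\theta_v(w))^2\le1$ for all $k$ and $w$. The numbers $a_v=\prod_j\|f_{v_j}\|_\infty$ satisfy
\[
\osc(\theta_v)\geq a_v\geq(2p)^{-Cp},\qquad\sum_va_v^2\geq\kappa^d\Big(1-\frac1{2p}\Big)^d\geq\frac{\kappa^d}2 .
\]
The polynomial $F_\xi$ has degree less than $K$ in each variable, so at most $K^p$ of its derivatives are nonzero. Every point is within $\ell_1$-distance $1/(4K^2)$ of $\mathcal T_{2pK^2}$. By Markov's inequality, $\|\partial^kF_\xi\|_\infty$ is therefore at most twice the maximum of $|\partial^kF_\xi|$ on this grid. So $\|F_\xi\|_{(\infty)}$ is at most twice the largest absolute value of $(2p)^{Cp}$ Rademacher sums, each of variance at most $1$. Hoeffding's inequality and a union bound give $B^2\le Cp\log(2p)$. Lemma~\ref{lem:reduction}(a) finishes the proof.
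\end{proof}

Together with Corollary~\ref{cor:upper}, this gives our main result.

\begin{corollary}
For all $p\geq1$, $\epsilon\le1$ and $\alpha\le c$,
\[
c\cdot1.866^p\le\epsilon^2\alpha^2\,n_\infty(p,\alpha,\epsilon)\le C\cdot1.899^p .
\]
If $\alpha\le(2p)^{-Cp}$, then
\[
\frac{c\,\kappa^p}{p\log(2p)}\le\epsilon^2\alpha^2\,n_\infty(p,\alpha,\epsilon)\le C\,\kappa^p\,p\log(2p).
\]
\end{corollary}

The convex loss in part (ii) is $\sqrt p$-Lipschitz on a set of diameter $\sqrt p$. The sequential protocol of \citet{DJW} minimizes it with $\mathrm{poly}(p)\,\epsilon^{-2}\alpha^{-2}$ players. Thus interaction saves an exponential factor for infinitely smooth convex losses. Without convexity, and for $\alpha$ as in part (iii), it saves at most a polynomial factor.

\begin{remark}\label{rem:emp}
Our lower bounds carry over to the empirical risk when $n\geq Cp\log(2p)/\alpha^2$. The class $\{\ell(w;\cdot)\}_w$ has a uniform $r$-cover of size $\lceil p/r\rceil^p$. Dudley's entropy bound then gives $\E\sup_w|L(w;D)-L_{\mathcal P}(w)|\le C\sqrt{p\log(2p)/n}$. For such $n$, a protocol with $\Err_D\le\alpha/2$ with probability $3/4$ on every dataset is $\alpha$-accurate.
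\end{remark}

\section{LDP-ERM with Finitely Smooth Loss Functions}\label{sec:fin}

We now consider the general case of Theorem~\ref{thm:old}. For an integer $h\geq1$ define
\[
N_h(p,\alpha,\epsilon)=(1+p/h)^{p/2}\,\epsilon^{-2}\,\alpha^{-\max\{2,\,p/(2h)\}} .
\]

\subsection{A Multiscale Protocol}

We write the loss as a sum of corrections on finer and finer grids. A correction on a fine grid is small, so the player can magnify it before randomizing. This is why the exponent of $1/\alpha$ becomes a maximum rather than a sum. The approximation step is the recursion of \citet[Lemma 3]{Krieg}, which we solve while keeping track of $h$.

\begin{lemma}\label{lem:grid}
Let $f\in C^{2h}([0,1]^p)$, and suppose that $\partial^{2k}f$ vanishes on $\mathcal T_m$ for all $|k|<h$. Then $\|f\|_\infty\le\big((1+p/h)/m^2\big)^h\,\|f\|_{(2h)}$.
\end{lemma}

\begin{proof}
Let $|g|_i$ be the maximum of $|g|$ over the points whose first $i-1$ coordinates are multiples of $1/m$. Linear interpolation in coordinate $i$ gives $|g|_i\le|g|_{i+1}+|\partial_i^2g|_i/(8m^2)$. If $g$ vanishes on $\mathcal T_m$, then $|g|_{p+1}=0$, and so $|g|_i\le(8m^2)^{-1}\sum_{j\geq i}|\partial_j^2g|_j$. Applying this $h$ times,
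\[
\|f\|_\infty\le(8m^2)^{-h}\sum_{j_1\le\dots\le j_h}\|\partial_{j_1}^2\cdots\partial_{j_h}^2f\|_\infty .
\]
The sum has $\binom{p+h-1}h\le(e(1+p/h))^h$ terms.
\end{proof}

\begin{theorem}\label{thm:finiteupper}
For $(2h,1)$-smooth losses there is a non-interactive $\epsilon$-LDP protocol, with one bit per player, for which either excess risk is at most $\alpha$ with probability $1-\beta$ whenever
\[
n\geq C^p\,N_h(p,\alpha,\epsilon)\,\log^2\frac2\alpha\,\log\frac2{\alpha\beta}.
\]
The factor $\log^2(2/\alpha)$ can be dropped unless $p=4h$.
\end{theorem}

\begin{proof}
If $h>p$, use the protocol for $h=p$; this changes $N_h$ by a factor of at most $2^{p/2}$. So assume $h\le p$. Choose $\mathcal W\subseteq\mathcal C$ of size at most $\lceil4p/\alpha\rceil^p$ such that every point of $\mathcal C$ is within $\ell_1$-distance $\alpha/4$ of $\mathcal W$.

\emph{Approximations of low rank.} For $j\geq1$ let $m_j=2^j\lceil\sqrt{1+p/h}\,\rceil$. The functions satisfying the hypothesis of Lemma~\ref{lem:grid} for $m_j$ form a subspace $Z_j$ of $C^{2h}([0,1]^p)$. Its codimension is at most
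\[
(m_j+1)^p\binom{p+h-1}p\le r_j:=\big(16\cdot2^j\sqrt{1+p/h}\,\big)^p .
\]
For $w\in\mathcal W$, the functional $f\mapsto f(w)$ has norm at most $4^{-jh}$ on $Z_j$. Extend it by Hahn--Banach to a functional $e_{j,w}$ of the same norm on the whole space, and put $(A_jf)(w)=f(w)-e_{j,w}(f)$. The map $A_j$ takes values in $\R^{\mathcal W}$ and vanishes on $Z_j$, so its rank is at most $r_j$. It satisfies
\begin{equation}\label{eq:Aj}
|(A_jf)(w)-f(w)|\le4^{-jh}\|f\|_{(2h)} .
\end{equation}
With $A_0=0$ this also holds for $j=0$. Hence $S_j=A_j-A_{j-1}$ has rank at most $2r_j$, and $\|S_jf\|_\infty\le b_j\|f\|_{(2h)}$ with $b_j=2\cdot4^{-(j-1)h}$.

\emph{Sampling.} Apply the Kiefer--Wolfowitz theorem to the range of $S_j$, and then the Riesz theorem. We obtain a distribution $\nu_j$ on $\mathcal W$ and functions $g_{j,w}$ with
\[
(S_jf)(w)=\E_{y\sim\nu_j}\big[g_{j,w}(y)(S_jf)(y)\big],\qquad\E_{\nu_j}g_{j,w}^2\le2r_j .
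\]
Let $J=\lceil h^{-1}\log_4(8/\alpha)\rceil$ and $\Gamma=\sum_{j=1}^Jb_j\sqrt{2r_j}$. Run Algorithm~\ref{alg:bit} with $\omega=(j,y)$, where $j\in[J]$ has probability $b_j\sqrt{2r_j}/\Gamma$ and $y\sim\nu_j$. Use
\[
\phi_{(j,y)}(f)=\frac{(S_jf)(y)}{b_j},\qquad g_w(j,y)=\frac{\Gamma}{\sqrt{2r_j}}\,g_{j,w}(y).
\]
Then $|\phi_\omega(f)|\le\|f\|_{(2h)}$, $\|g_w\|\le\Gamma$ and $\E[g_w(\omega)\phi_\omega(f)]=(A_Jf)(w)$.

\emph{Accuracy.} The server minimizes $\Est(g_w,u)$ over $w\in\mathcal W$, with $u=\ln(2|\mathcal W|/\beta)$. Suppose $n\geq C\Gamma^2u/(\epsilon^2\alpha^2)$. By Lemma~\ref{lem:bit} and \eqref{eq:Aj}, with probability $1-\beta$ all the estimates are within $\alpha/8+\alpha/8$ of the risk. The excess risk is then at most $\alpha/2+\alpha/4$. Finally,
\[
\Gamma\le C^p(1+p/h)^{p/4}\sum_{j=1}^J2^{j(p-4h)/2}.
\]
The sum is $O(1)$ if $p<4h$ and equals $J$ if $p=4h$. If $p>4h$, it is at most $C^p\alpha^{1-p/(4h)}$, because $2^J\le2(8/\alpha)^{1/(2h)}$.
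\end{proof}

\subsection{A Matching Lower Bound}

We apply Lemma~\ref{lem:reduction} to bumps with disjoint supports. To obtain $(p/h)^{p/2}$ of them, each support must have roughly the volume of a Euclidean ball of radius $\sqrt h$. It cannot lie inside such a ball when $h$ is large. Indeed, by Taylor's theorem, a function of height $1$ with $2h$ bounded derivatives needs distance $\Omega(h)$ along an axis before it vanishes identically. We use supports that are long along the axes but have small volume. Define
\[
\Psi(w)=\sum_{i=1}^p\ln(1+w_i^2).
\]

\begin{lemma}\label{lem:bump}
There is an absolute constant $A$ such that, for all integers $p,h\geq1$ and all $\Lambda\geq1$, some $\varphi\in C^{2h}(\R^p)$ has the following properties.
\begin{enumerate}
\item $|\partial^k\varphi|\le2$ for $|k|\le2h$, and the Hessian of $\varphi$ has operator norm at most $Ah$.
\item $\varphi(0)=1$ and $\varphi(\pm\frac12,0,\dots,0)\le1-\frac1{208}$.
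\item $\varphi(w)=0$ whenever $\|w\|_\infty\le\Lambda$ and $\Psi(w)\geq Ah$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:finitelower}
For all $p,h\geq1$ and $\alpha\le c$, there is a $(2h,1)$-smooth loss for which every $\alpha$-accurate sequential $\epsilon$-LDP protocol has $n\geq c^pN_h(p,\alpha,\epsilon)$. If $h\geq2$ and $\alpha\le cp^{-5}$, the same bound holds for non-interactive protocols and a convex loss.
\end{theorem}

\begin{proof}
If $p<4h$, then $N_h\le5^{p/2}\epsilon^{-2}\alpha^{-2}$, and Theorem~\ref{thm:lower}(i) and (ii) apply. Assume $p\geq4h$, and let $\Lambda\geq1$ be chosen below.

\emph{Packing.} Let $V\subseteq[0,\Lambda]^p$ be a maximal set with $\Psi(v-v')>4Ah$ for distinct $v,v'\in V$. By Bernoulli's inequality,
\[
\mathrm{vol}\{\Psi\le4Ah\}\le e^{4Ap}\Big(\int_\R(1+t^2)^{-p/h}dt\Big)^p
\le e^{4Ap}\Big(\int_\R\frac{dt}{1+pt^2/h}\Big)^p=\big(\pi e^{4A}\sqrt{h/p}\,\big)^p .
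\]
By maximality, the translates of $\{\Psi\le4Ah\}$ by $V$ cover $[0,\Lambda]^p$. Hence
\begin{equation}\label{eq:pack}
|V|\geq\big(c\,\Lambda\sqrt{p/h}\,\big)^p .
\end{equation}
Since $1+(t+t')^2\le(1+t^2)^2(1+t'^2)^2$, we have $\Psi(w+w')\le2\Psi(w)+2\Psi(w')$. So the closed sets $v+\{\Psi\le Ah\}$ are disjoint, and the functions
\[
\theta_v(w)=\tfrac12\Lambda^{-2h}\varphi(\Lambda w-v),\qquad w\in[0,1]^p,
\]
have disjoint supports. Every signed sum $F_\xi$ therefore has $\|F_\xi\|_{(2h)}\le1$. At least one of the points $v\pm(\frac12,0,\dots,0)$ lies in $[0,\Lambda]^p$. In Lemma~\ref{lem:reduction} we may thus take
\[
q=1,\qquad B=2,\qquad a_v=a=\Lambda^{-2h}/416,\qquad R=1/(2\Lambda),\qquad H=Ah\Lambda^{2-2h}.
\]

\emph{General losses.} Choose $\Lambda$ so that $a=12\alpha$. Then $\Lambda\geq1$ because $\alpha\le c$. Lemma~\ref{lem:reduction}(a) gives $n\geq c|V|/\epsilon^2$.

\emph{Convex losses.} Here $m=\lceil104Ah\rceil$, so $\Delta\geq c\Lambda^{-2h}/h$ provided $pH\le1$. Choose $\Lambda^{-2h}=Ch\alpha$, with $C$ large enough that this gives $\Delta\geq3\alpha$. For $\alpha\le cp^{-5}$ we have $\Lambda\geq1$. Since $2\le h\le p$, we also have
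\[
pH\le Ap^2\Lambda^{-h}\le Ap^2\sqrt{Cp\alpha}\le1 .
\]
Lemma~\ref{lem:reduction}(b) gives $n\geq c|V|/\epsilon^2$.

In both cases $\Lambda\geq c\,\alpha^{-1/(2h)}$, because $(Ch)^{1/(2h)}$ is bounded. Now use \eqref{eq:pack}.
\end{proof}

\begin{remark}
For fixed $h$ and fixed small $\alpha$, the sample complexity grows like $p^{p/2}$ up to factors $2^{O(p)}$. For $h=4$, \citet[Corollary 19]{WGSX} display the dimension dependence $(c_0p^{1/4})^p$. By Theorem~\ref{thm:finitelower} and Remark~\ref{rem:emp}, this cannot hold for all $p$ with constants independent of $p$. It should be read as a statement about fixed dimension.
\end{remark}

\section{Conclusions and Discussions}

For infinitely smooth losses, non-interactive LDP risk minimization has the rate $\epsilon^{-2}\alpha^{-2}$, and at small error its cost in the dimension is $\kappa^p$ up to polynomial factors. For every even order of smoothness we determined the sample complexity up to $2^{O(p)}$ and logarithmic factors.

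Several questions remain open. We have no closed form for $\kappa$. For constant $\alpha$, and for convex losses with $\alpha\le cp^{-3}$, we only place the base between $1+\sqrt3/2$ and $\kappa$. Our results also concern samples and communication rather than running time. In Algorithm~\ref{alg:main} a player must evaluate one mixed derivative, and the server searches a grid of size $(2p/\alpha)^{O(p)}$. The functionals in Theorem~\ref{thm:finiteupper} are not given explicitly.

\appendix
\section{Details of Omitted Proofs}\label{app}

\subsection{Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:bit}]
Given $\omega_i$, each value of $z_i$ has probability between $(1-\bar\epsilon)/2$ and $(1+\bar\epsilon)/2$. The ratio of these numbers is $e^\epsilon$, which proves privacy.

The $Y_i$ are independent, with $\E Y_i^2=\sigma^2:=\|g\|^2/\bar\epsilon^2$. Their means are $m_g(x_i)$ for a fixed dataset, and $\E_{\mathcal P}m_g$ for i.i.d.\ records. Clipping changes each mean by at most $\sigma^2/\tau=\sigma\sqrt{u/n}$. The clipped and centered variables have variance at most $\sigma^2$ and are bounded by $2\tau$. By Bernstein's tail bound, with probability $1-2e^{-u}$ their average has absolute value at most
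\[
\sigma\sqrt{2u/n}+\frac{4\tau u}{3n}=\Big(\sqrt2+\frac43\Big)\sigma\sqrt{u/n}.
\]
The total error is at most $4\sigma\sqrt{u/n}$, and $\bar\epsilon\geq0.46\,\epsilon$ for $\epsilon\le1$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:inf}}

We need a version of the information bounds of \citet{DJW} and \citet{ENU}, and include its short proof. Write $P\psi=\E_P\psi$, and let $\Pi(P)$ be the law of the transcript, including the public randomness, when the records are i.i.d.\ from $P$.

\begin{lemma}\label{lem:test}
Let $P_v,P'_v$ ($v\in V$) be distributions on a finite set, and let $\pi$ be a distribution on $V$. Suppose that $\sum_v\pi_v(P_v\psi-P'_v\psi)^2\le I\,\osc(\psi)^2$ for every function $\psi$. Then every non-interactive $\epsilon$-LDP protocol satisfies
\[
\sum_v\pi_v\,\mathrm{TV}\big(\Pi(P_v),\Pi(P'_v)\big)\le\sqrt{8n\epsilon^2I}.
\]
If $P_v$ does not depend on $v$, the same holds for sequential protocols.
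\end{lemma}

\begin{proof}
Fix a randomizer $Q$ and a record $x_0$. Let $\psi_z(x)\in[e^{-\epsilon},e^\epsilon]$ be the density of $Q(x)$ with respect to $Q(x_0)$ at the output $z$. Bounding the KL divergence by the $\chi^2$ divergence,
\[
\sum_v\pi_v\mathrm{KL}(QP_v\,\|\,QP'_v)\le e^\epsilon\,\E_{z\sim Q(x_0)}\sum_v\pi_v(P_v\psi_z-P'_v\psi_z)^2\le e^\epsilon(e^\epsilon-e^{-\epsilon})^2I\le16\epsilon^2I .
\]
In both cases of the lemma, the law of player $i$'s randomizer under $\Pi(P_v)$ does not depend on $v$. The chain rule therefore gives $\sum_v\pi_v\mathrm{KL}(\Pi(P_v)\,\|\,\Pi(P'_v))\le16n\epsilon^2I$. Apply the inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\mathcal X=\{-1,0,1\}^V\cup\{\bot\}$. Put $G_\xi=F_\xi/W_\xi$ and $G_\bot=0$, so that $\|G_x\|_{(s)}\le1$ for all $x\in\mathcal X$. To undo the normalization in expectation, we reweight the law of $\xi$. For $\sigma\in\{+1,-1\}$ define
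\[
P_0(\xi)=\Pr[\xi]\,\frac{W_\xi}B,\qquad P_{v,\sigma}(\xi)=\Pr[\xi\mid\xi_v=\sigma]\,\frac{W_\xi}B,
\]
and give the remaining mass to $\bot$. The remaining mass is nonnegative, since by the triangle inequality and Jensen's inequality
\[
\E[W_\xi\mid\xi_v=\sigma]\le1+\E\max\{1,\|F_\xi-\xi_v\theta_v\|_{(s)}\}\le1+\E W_\xi\le B .
\]
By construction,
\begin{equation}\label{eq:means}
\E_{x\sim P_0}G_x=0,\qquad\E_{x\sim P_{v,\sigma}}G_x=\sigma\theta_v/B .
\end{equation}
Let $\psi:\mathcal X\to\R$, shifted so that $\psi(\bot)=0$. Then $|\psi|\le\osc(\psi)$. For fixed $\sigma$, the variables $e_v=\frac2q\mathbf 1[\xi_v=\sigma]-1$ are independent and centered, with variance at most $2/q$. We have $P_{v,\sigma}\psi-P_0\psi=\E[e_v\,\psi(\xi)W_\xi/B]$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_v(P_{v,\sigma}\psi-P_0\psi)^2\le\frac2q\cdot\frac{\E[\psi(\xi)^2W_\xi^2]}{B^2}\le\frac2q\,\osc(\psi)^2 .
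\end{equation}
We will use the following observation twice. Suppose the excess risks under two distributions sum to at least $3\alpha$ at every point $w$. Then no output is good for both, so the transcripts of an $\alpha$-accurate protocol are at total variation distance at least $1/3$.

\emph{Part (a).} Let $\ell(w;x)=(1+G_x(w))/2$ and $\lambda_v=6B\alpha/a_v\le1$. Put $P'_{v,\sigma}=(1-\lambda_v)P_0+\lambda_vP_{v,\sigma}$. By \eqref{eq:means}, the risk under $P'_{v,\sigma}$ is $\frac12+3\sigma\alpha\theta_v/a_v$. The excess risks for the two signs sum to $3\alpha\,\osc(\theta_v)/a_v\geq3\alpha$ at every point.

Take $\pi_v=a_v^2/\sum_ua_u^2$. By \eqref{eq:bessel}, for each $\sigma$ the pairs $(P_0,P'_{v,\sigma})$ satisfy the hypothesis of Lemma~\ref{lem:test} with $I=72B^2\alpha^2/(q\sum_ua_u^2)$. The triangle inequality through $\Pi(P_0)$ gives $1/3\le2\sqrt{8n\epsilon^2I}$, which is the claim.

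\emph{Part (b).} For each $v$, cut the segment between the two given points into $m$ equal pieces. One piece has endpoints $w_+,w_-$ with $\|w_+-w_-\|_2\le R/m$ and $\theta_v(w_-)-\theta_v(w_+)\geq a/m$. Let $t_v$ be its midpoint, and put
\[
U_{v,\sigma}(w)=\frac H2\|w-t_v\|_2^2+\frac{\sigma\theta_v(w)}B .
\]
Then $U_{v,+}+U_{v,-}\geq0$ everywhere, while
\begin{equation}\label{eq:gap}
\min U_{v,+}+\min U_{v,-}\le U_{v,+}(w_+)+U_{v,-}(w_-)\le\frac{HR^2}{4m^2}-\frac a{Bm}\le-\frac a{2Bm}.
\end{equation}
Let $Z=1+pH$. The data universe is the disjoint union of $\mathcal X$, $V$ and one more record $*$. The loss is
\[
\ell(w;x)=\frac12+\frac{G_x(w)+\frac H2\|w\|_2^2}{2Z},\qquad
\ell(w;v)=\frac12-\frac{H\langle t_v,w\rangle}{2Z},\qquad
\ell(w;*)=\frac12 .
\]
It is convex, $[0,1]$-valued and $(s,1)$-smooth. Let $\tau=3\alpha/\Delta\le1$ and
\[
P'_{v,\sigma}=\frac\tau2P_{v,\sigma}+\frac\tau2\delta_v+(1-\tau)\delta_* .
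\]
By \eqref{eq:means}, the risk under $P'_{v,\sigma}$ is $\tau U_{v,\sigma}/(4Z)$ plus a constant. By \eqref{eq:gap}, the excess risks for the two signs sum to at least $\tau\Delta=3\alpha$ at every point. The point masses cancel in $P'_{v,+}-P'_{v,-}$. So, by \eqref{eq:bessel}, the pairs $(P'_{v,+},P'_{v,-})$ satisfy the hypothesis of Lemma~\ref{lem:test} with uniform $\pi$ and $I=2\tau^2/(q|V|)$. For a non-interactive protocol we get $1/3\le\sqrt{8n\epsilon^2I}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Put $\eta=1/(26p)$, so that $K=\eta^{-2}$, and let $\kappa'=(\sqrt\kappa-\eta)^2$.

\emph{Duality.} This step is Pietsch's separation argument. As $(f_i)$ ranges over finite families in $C^K[0,1]$, the functions
\[
(k,t)\mapsto\sum_i\big(\|f_i\|_\infty^2-\kappa'f_i^{(k)}(t)^2\big)
\]
form a convex cone in $C(\Omega_K)$. Suppose it contains no strictly positive function. By Hahn--Banach separation and the Riesz representation theorem, some probability measure $\nu$ on $\Omega_K$ gives each of its members a nonpositive integral. Then $\kappa'\nu$ is dominating, which contradicts $\kappa'<\kappa$. So the cone contains a strictly positive function. After scaling, we obtain a curve $\gamma=(f_i)_i$ in Euclidean space with
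\[
|\gamma^{(k)}(t)|\le1\ \text{ for }k\le K,\qquad\Big(\sum_i\|f_i\|_\infty^2\Big)^{1/2}\geq\sqrt\kappa-\eta .
\]

\emph{Passing to polynomials.} Let $P$ be the Taylor polynomial of $\gamma$ of degree $K-1$ at $\frac12$. Then $|P^{(k)}-\gamma^{(k)}|\le2^{k-K}$ on $[0,1]$ for $k<K$. Put $\tilde\gamma(t)=P(\frac12+(1-\eta)(t-\frac12))$. For $k<K$, using $2(1-\eta)\geq1$,
\[
|\tilde\gamma^{(k)}|\le(1-\eta)^k(1+2^{k-K})\le1+(1-\eta)^K\le1+\eta .
\]
Higher derivatives of $\tilde\gamma$ vanish. The difference $e=\gamma-\tilde\gamma$ satisfies
\[
|e|\le\eta/2+2^{-K}\le\eta,\qquad|e'|\le\eta/2+\eta+2^{1-K}\le3\eta .
\]
Since $\|e_i\|_\infty\le|e_i(0)|+\|e_i'\|_2$, Minkowski's inequality gives $(\sum_i\|e_i\|_\infty^2)^{1/2}\le4\eta$. Now replace the $f_i$ by the coordinates of $\tilde\gamma/(1+\eta)$. They satisfy the first requirement of the lemma, and
\[
\sum_i\|f_i\|_\infty^2\geq\Big(\frac{\sqrt\kappa-5\eta}{1+\eta}\Big)^2\geq\kappa(1-12\eta).
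\]

\emph{Removing small members.} Let $c_i\in\R^K$ be the coefficient vector of $f_i$. The first two requirements depend only on $\sum_i(c_ic_i^{\top},\|f_i\|_\infty^2)\in\R^{K^2+1}$. By Carath\'eodory's theorem for cones, this sum is a nonnegative combination of at most $K^2+1$ of its terms. Keep those $f_i$, each multiplied by the square root of its weight. Then discard the ones with $\|f_i\|_\infty^2<\eta/(K^2+1)$. The remaining sum is at least $\kappa(1-13\eta)=\kappa(1-\frac1{2p})$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:fin}}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
We build a cutoff as an infinite product of polynomials of increasing degree. Each factor differs noticeably from $1$ only where the preceding factor is already tiny. We then compose the cutoff with functions of small exponential type.

\emph{The cutoff.} Choose an integer $l_0\geq1$ with $2^{l_0}\geq\Lambda$. For $z=(z_{il})\in[0,1]^{p\times l_0}$ let $S(z)=\sum_{i,l}z_{il}$. For $j\geq0$ let
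\[
X_j=16^{-j}\sum_{i,l}\mathrm{Bin}(16^j,z_{il}),
\]
with independent binomials, so that $\E X_j=S(z)$. Put $M=1024h$ and $\tau_j=M(2-2^{-j})$. Define
\[
\chi_0(z)=\Pr[X_0=0]=\prod_{i,l}(1-z_{il}),\qquad\chi_j(z)=\Pr[X_j\le\tau_j]\quad(j\geq1).
\]
Each $\chi_j$ is a $[0,1]$-valued polynomial of degree at most $16^j$ in each variable. For $j\geq1$ let $\zeta_j=\chi_0\cdots\chi_{j-1}(1-\chi_j)$, which has degree at most $32^j$ in each variable. By telescoping,
\[
\Phi:=\prod_{j\geq0}\chi_j=\chi_0-\sum_{j\geq1}\zeta_j .
\]

Fix $j\geq1$. Let $\sigma=(\tau_{j-1}+\tau_j)/2\in[M,2M]$ and $\delta=\tau_j-\sigma=M2^{-j-1}$. The multiplicative Chernoff bounds give
\begin{align*}
S(z)\geq\sigma&\ \Longrightarrow\ \chi_{j-1}(z)\le\Pr[X_{j-1}\le\sigma-\delta]\le\exp\big(-16^{j-1}\delta^2/(4M)\big),\\
S(z)\le\sigma&\ \Longrightarrow\ 1-\chi_j(z)\le\Pr[X_j\geq\sigma+\delta]\le\exp\big(-16^j\delta^2/(6M)\big).
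\end{align*}
Both bounds are at most $\exp(-4^{j-4}M)\le e^{-16hj}$. Therefore, on all of $[0,1]^{p\times l_0}$,
\begin{equation}\label{eq:zeta}
0\le\zeta_j\le e^{-16hj}\le2^{-j}\,32^{-4hj}.
\end{equation}
If $S(z)\geq2M$, the first case applies for every $j$, and so $\Phi(z)=0$. Also $\Phi(0)=1$. By Markov's inequality and \eqref{eq:zeta}, the first and second partial derivatives of $\zeta_j$ are bounded by $4\cdot2^{-j}$. Those of $\chi_0$ are bounded by $1$. Hence $\Phi$ is $C^2$, with first and second partial derivatives bounded by $5$.

\emph{The substitution.} Let $y(t)=1-\big(\frac{\sin(t/2)}{t/2}\big)^2$. It is entire of exponential type $1$, and $0\le y\le1$ on $\R$. Bernstein's inequality gives $|y''|\le1$, and since $y\geq0$ this implies $(y')^2\le2y$. Moreover
\[
y(t)\geq\min\{t^2,1\}/13 .
\]
Indeed, $y(t)\geq t^2/12-t^4/360$ for $|t|\le1$, the function $y$ increases on $[0,2\pi]$, and $y(t)\geq1-4/t^2$. Define
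\[
z_{il}(w)=y(2^{-l}w_i)\quad(1\le l\le l_0),\qquad\varphi(w)=\Phi(z(w)).
\]

\emph{Property 1.} Since $\sum_l2^{-l}\le1$, the function $\zeta_j(z(w))$ has exponential type at most $32^j$ in each $w_i$, and $\chi_0(z(w))$ has type at most $1$. For $|k|\le2h$, repeated use of Bernstein's inequality and \eqref{eq:zeta} bounds their derivatives $\partial^k$ by $2^{-j}$ and by $1$, respectively. Summing over $j$ shows that $\varphi\in C^{2h}$ and $|\partial^k\varphi|\le2$.

For the Hessian let $b_i=\sum_l2^{-l}|y'(2^{-l}w_i)|$. By Cauchy--Schwarz and $(y')^2\le2y$, we have $b_i^2\le\sum_lz_{il}(w)$. The chain rule gives
\[
|\partial_i\partial_{i'}\varphi|\le5b_ib_{i'}+2\cdot\mathbf 1[i=i'] .
\]
So the operator norm is at most $5S(z(w))+2$. Since $\varphi$ vanishes on the open set where $S(z(w))>2M$, the norm is at most $10M+2$ everywhere.

\emph{Property 2.} We have $\varphi(0)=\Phi(0)=1$. Also $\varphi(w)\le\chi_0(z(w))\le1-y(w_1/2)$, and $y(\pm\frac14)\geq\frac1{208}$.

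\emph{Property 3.} We claim that $\sum_ly(2^{-l}t)\geq\ln(1+t^2)/52$ for $|t|\le2^{l_0}$. If $|t|\le2$, the first term is at least $t^2/52$. Otherwise let $r=\lfloor\log_2|t|\rfloor\geq1$. The first $r$ terms are each at least $1/13$, while $\ln(1+t^2)\le\ln(1+4^{r+1})\le4r$. This proves the claim. Thus $S(z(w))\geq\Psi(w)/52$ when $\|w\|_\infty\le\Lambda$. All three properties hold with $A=52\cdot2048$.
\end{proof}

\end{document}
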